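# Exponential overshoot and the $L_q$ consistency of penalized likelihood estimators

Claude

*Autonomous unpublished manuscript*

A log-density, log-hazard or logit $\theta_0$ on $[0,1]$ is estimated by penalized likelihood with a smoothing spline penalty of order $m\ge2$. No smoothness of $\theta_0$ is assumed. The density or hazard is bounded, and the design density or survival function is bounded away from zero and infinity. The population version of the estimator is shown to be bounded by a constant times $\exp\{(1-1/m)\|\theta_0\|_\infty\}$, an order which is attained for densities and logits. A local form of the bound gives $L_q$ consistency when $\exp\{q(1-1/m)|\theta_0|\}$ is integrable, $\lambda\to0$ and $n\lambda/\log n\to\infty$. For densities, no integrand of smaller order suffices. There is also an infinitely differentiable density, with logarithm in $W_2^s$ for all $s<1/2$, whose logarithm is not estimated consistently in $L_1$ by any choice of $\lambda$.

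*AMS 2020 subject classifications.* Primary 62G20; secondary 62G07, 62G08, 41A15.

*Key words and phrases.* Systematic error, maximal inequality, Green's function, spline projection.

## 1. Introduction

Roughness penalties entered likelihood inference with Good and Gaskins (1971). Since Silverman (1982) it has been usual to penalize on a logarithmic scale, where there is no positivity constraint. The estimator $\theta_{n\lambda}$ minimizes

$$
l_n(\theta)+\frac\lambda2J(\theta),\qquad J(\theta)=\int_0^1[\theta^{(m)}(t)]^2\,dt, \tag{1.1}
$$

over $H=W_2^m[0,1]$, where $l_n$ measures the fit to the data. Replacing $l_n$ by its limit $l$ gives a nonrandom function $\theta_\lambda$. Cox and O'Sullivan (1990) linearized the systematic error $\theta_\lambda-\theta_0$ and the random error $\theta_{n\lambda}-\theta_\lambda$. They obtained rates for the integrated squared error when the true parameter $\theta_0$ lies in $W_2^s$ for some $s>3/2$.

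In the linearized problem, smoothness is needed only for the rate: the systematic error tends to zero for every square integrable $\theta_0$. We ask whether penalized likelihood shares this property and, if not, how large $\theta_0$ may be. The property fails, because $\theta_\lambda$ can overshoot $\theta_0$ by an amount exponential in the size of $\theta_0$. We find the exact exponent. For the penalty $\int(\theta'')^2$ and a bounded density $f_0$, it leads to the condition $\int1/f_0<\infty$ for consistency of the log-density in integrated squared error.

The earlier results that we know on the scale of $\theta$ concern a bounded $\theta_0$ with some smoothness; see Gu and Qiu (1993), Shang and Cheng (2013) and Huang and Su (2021). Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) treat general Hilbert spaces containing $\theta_0$. Their constants depend on $\sup|\theta_\lambda-\theta_0|$, which they control through the Hilbert norm of $\theta_0$ or a source condition. Bounds on the scale of the density, such as those of Eggermont and LaRiccia (1999) for a different penalty, do not control the logarithm. The exponential constants found by Hazan, Koren and Levy (2014) in finite-dimensional logistic regression concern sample size, whereas the effect studied here is present without sampling.

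### 1.1. Examples and results

We use the three examples of Cox and O'Sullivan (1990). In each there are measures on $[0,1]$ such that

$$
l_n(\theta)=\int b(\theta)\,d\alpha_n-\int\theta\,d\mu_n,\qquad l(\theta)=\int b(\theta)\,d\alpha-\int\theta\,d\mu, \tag{1.2}
$$

with $d\mu=\sigma(\theta_0)\,d\alpha$ and $\sigma=b'$. The observations are independent and identically distributed.

**Example 1.** *Log-density* [Silverman (1982)]. Here $b(u)=e^u$, both $\alpha_n$ and $\alpha$ are Lebesgue measure, and $\mu_n$ is the empirical measure of a sample from $f_0=e^{\theta_0}$. By Silverman's existence theorem, the estimator exists almost surely for $n\ge m$.

**Example 2.** *Log-hazard under independent censoring* [O'Sullivan (1988)]. Here $b(u)=e^u$, $d\alpha_n=S_n\,dt$ and $d\alpha=S\,dt$, where $S_n$ and $S$ are the empirical and true survival functions of the observed times. The measure $\mu_n$ puts mass $1/n$ at each uncensored time in $[0,1]$.

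**Example 3.** *Logistic regression* [O'Sullivan, Yandell and Raynor (1986)]. Here $b(u)=\log(1+e^u)$, and $\alpha_n$ and $\alpha$ are the empirical and true laws of the covariate. The measure $\mu_n$ puts mass $1/n$ at the covariate of each success.

**Assumption A.1.** The function $\theta_0$ is measurable and finite almost everywhere. For some $B\ge1$, we have $\sigma(\theta_0)\le B$ and $\alpha$ has a density between $1/B$ and $B$.

Thus $\theta_0$ may be unbounded below in Examples 1 and 2, and in both directions in Example 3. Throughout, $m\ge2$, $|E|$ is the Lebesgue measure of $E$, and

$$
\gamma=1-1/m .
$$

**Theorem 1.1** (Size of the overshoot).

(i) *Under A.1 there is a constant $C=C(m,B)$ such that, in all three examples and for every $D\ge0$,*

$$
\Big|\Big\{x:\sup_{\lambda>0}|\theta_\lambda(x)|>Ce^{\gamma D}\Big\}\Big|\le4\,\big|\{x:|\theta_0(x)|>D\}\big| .
$$

*In particular, $\sup_\lambda\|\theta_\lambda\|_\infty\le C\exp(\gamma\|\theta_0\|_\infty)$.*

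(ii) *Consider Example 1, or Example 3 with uniform design. There is $c=c(m)>0$ such that, for all large $D$ and all $\lambda\le\lambda_0(D,m)$, some smooth $\theta_0$ satisfying A.1 with $B=3$ has $\|\theta_0\|_\infty\le D$ and $\|\theta_\lambda\|_\infty\ge ce^{\gamma D}$.*

**Theorem 1.2** (Consistency). *Let $1\le q<\infty$.*

(i) *In any of the examples, suppose that A.1 holds and*

$$
\int_0^1\exp\{q\gamma|\theta_0(t)|\}\,dt<\infty. \tag{1.3}
$$

*Then $\|\theta_\lambda-\theta_0\|_q\to0$ as $\lambda\to0$. If $\lambda_n^-\le\lambda_n^+\to0$ and $n\lambda_n^-/\log n\to\infty$, then almost surely the estimators below exist and are unique for large $n$, and*

$$
\sup_{\lambda_n^-\le\lambda\le\lambda_n^+}\|\theta_{n\lambda}-\theta_0\|_q\to0 .
$$

(ii) *Let $\Phi\ge0$ be continuous and nondecreasing on $[0,\infty)$, with $\Phi(D)=o(e^{q\gamma D})$ as $D\to\infty$. Let $\lambda_n\to0$ and $n\lambda_n\to\infty$. In Example 1 there is a density $f_0\le2$, with $\theta_0\in L_q$ and $\int\Phi(|\theta_0|)<\infty$, such that $\|\theta_{n\lambda_n}-\theta_0\|_q\to\infty$ in probability along a subsequence.*

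Part (i) covers the usual choice $\lambda=n^{-2m/(2m+1)}$, and any data-driven choice within the stated range. Without (1.3), even an oracle choice can fail.

**Theorem 1.3** (Failure for every $\lambda$). *There is a density $f_0\in C^\infty[0,1]$, positive on $(0,1]$, with $\theta_0=\log f_0\in W_2^s$ for all $s<1/2$, such that the following holds in Example 1 for every $m\ge2$. As $\lambda\to0$, $\|\theta_\lambda-\theta_0\|_1\to\infty$. For every $T$ there are $\lambda_0,c>0$ such that, with probability tending to one,*

$$
\inf_{0<\lambda\le\lambda_0}\|\theta_{n\lambda}-\theta_0\|_1\ge T,\qquad\inf_{\lambda>0}\|\theta_{n\lambda}-\theta_0\|_1\ge c .
$$

Functions in $W_2^{1/2}$ have all exponential moments [Strichartz (1972)], so they satisfy (1.3). Hence, for bounded densities, $\theta_0\in W_2^s$ guarantees consistency in integrated squared error, for suitable $\lambda$, if and only if $s\ge1/2$.

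We do not claim that (1.3) is necessary for an individual $\theta_0$, or that the range of $\lambda$ in Theorem 1.2(i) is the largest possible.

### 1.2. Informal description

Suppose that a log-density falls like $-(t/\ell)^{m-1}$ near the origin and then levels off at $\log\delta$. Polynomials of degree $m-1$ are not penalized, so $\theta_\lambda$ tends to keep falling. Over a distance $L$ it reaches the depth $A=(L/\ell)^{m-1}$. The likelihood gains an amount of order $\ell$ from the good fit near the origin, and loses only $\delta AL$ from the underestimate further out. These amounts balance when $A=\delta^{-\gamma}$. Section 5 turns this picture into an exact solution.

A Taylor expansion about $\theta_0$ cannot handle errors of this size. For the upper bound we rewrite the score equation exactly as a linear smoothing spline equation, whose weight depends on the solution. We then need to bound the integral of its Green's function.

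Such bounds are known for weights bounded away from zero and infinity [Eggermont and LaRiccia (2006)]. Here the weight has only a local lower bound $\eta$, and the dependence on $\eta$ decides the answer. Section 3 obtains the order $\eta^{-(m-1)/(2m-1)}$, using Shadrin's (2001) theorem on spline projections. Since $\eta$ is about $\delta/A$, this forces $A\le C\delta^{-\gamma}$. Section 4 applies the result to the examples.

## 2. Theoretical framework

In Sections 2 and 3, the constants $c,C>0$ depend only on $m$ and, where it appears, $B$. We write $J(u,\phi)=\int u^{(m)}\phi^{(m)}$ and $\|u\|_I=\sup_I|u|$.

### 2.1. The score equation

To cover both the population and the sample, we allow a general measure $\alpha$ and a general response $y$.

**Assumption A.2.** For some $B\ge1$ and $\beta\ge0$, $\alpha(I)\le B(|I|+\beta)$ for every interval $I$. The function $y$ is measurable, with $0\le y\le B$ in the exponential case and $0\le y\le1$ in the logistic case.

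The score equation is

$$
\lambda J(\theta,\phi)+\int\{\sigma(\theta)-y\}\phi\,d\alpha=0,\qquad\phi\in H. \tag{2.1}
$$

Put $\pi(y)=y$ in the exponential case and $\pi(y)=\min(y,1-y)$ in the logistic case. Then for $u\ne0$,

$$
\operatorname{sgn}(u)\{\sigma(u)-y\}\ge\pi(y)-B^2e^{-|u|}. \tag{2.2}
$$

For $u<0$ this follows from $\sigma(u)\le e^u$. For $u>0$ it follows by symmetry in the logistic case, and from $e^u+B^2e^{-u}\ge2B$ in the exponential case.

### 2.2. Interpolation inequalities

**Lemma 2.1.** *Let $I$ be an interval and $\nu$ a measure with $\nu(I)\ge\ell>0$. Suppose that $\nu(I')\le|I'|+\ell/(8m)$ for every interval $I'$. Then for $u\in H$ and $0\le k<m$,*

$$
\|u^{(k)}\|_I\le C|I|^{m-1-k}\Big\{\ell^{-m}\int_I|u|\,d\nu+\int_I|u^{(m)}|\Big\}.
$$

*Proof.* The subset of $I$ where $|u|\le2\ell^{-1}\int_I|u|\,d\nu$ has mass at least $\ell/2$. It cannot be covered by $m-1$ intervals of radius $\ell/(8m)$, so it contains $m$ points at mutual distance at least $\ell/(8m)$. Let $p$ be the polynomial of degree less than $m$ that interpolates $u$ at these points. Lagrange's formula bounds $p^{(k)}$ by the first term, and Rolle's theorem bounds $(u-p)^{(k)}$ by the second. □

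Divide an interval $I$ into $9m$ equal closed parts. We say that a finite measure $w$ has *level $\eta$ on $I$* if at least $3m$ of the parts have mass at least $\eta|I|$.

**Lemma 2.2.** *Let $w$ have level $\eta>0$ on an interval $I$ of length $L$, and let $p$ be a polynomial of degree less than $m$. There is a smooth $\psi$, supported in the interior of $I$, such that*

$$
0\le\psi\le1,\qquad|\psi^{(k)}|\le CL^{-k}\quad(k\le m+1),\qquad\int\psi\,dw\ge\eta L,
$$

*and on its support $p$ has one sign and $|p|\ge c\|p\|_I$. Consequently, for $u\in H$,*

$$
\|u\|_I^2\le C\Big\{(\eta L)^{-1}\int u^2\,dw+L^{2m-1}J(u)\Big\}. \tag{2.3}
$$

*Proof.* We may assume $p\not\equiv0$. Let $h=L/(9m)$. Discard the two end parts, and every part at distance less than $h/2$ from the real part of a root of $p$. At most $2m$ parts are discarded, so a part $Q$ of mass at least $\eta L$ remains.

If $t$ is within $h/4$ of $Q$, $s\in I$ and $z$ is a root, then $|s-z|\le(1+36m)|t-z|$. Hence $|p(t)|\ge c\|p\|_I$. Take $\psi$ equal to one on $Q$ and supported within $h/4$ of it.

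For (2.3), let $p$ be a Taylor polynomial of $u$, so that $\|u-p\|_I^2\le L^{2m-1}J(u)$. At some point of the support of $\psi$ we have $u^2\le(\eta L)^{-1}\int u^2dw$. This bounds $\|p\|_I$, and hence $\|u\|_I$. □

### 2.3. Derivatives of weighted smoothing splines

We use the following form of Shadrin's theorem. Consider the B-splines $N_i$ of order $m$ on an arbitrary knot sequence with $m$-fold end knots, normalized to sum to one. Let $d_i$ be the length of the support of $N_i$, and let $(a_{ij})$ be the inverse of the Gram matrix $(\int N_iN_j)$. Then, with $\vartheta=\vartheta(m)<1$,

$$
|a_{ij}|\le C\vartheta^{|i-j|}/\max(d_i,d_j). \tag{2.4}
$$

See Passenbrunner and Shadrin (2014), Lemma 4.1, which builds on Demko (1977) and Ciesielski (2000).

The bound persists when B-splines are deleted from either end, by a standard argument [compare de Boor (2012)]. The Gram matrix is totally nonnegative [Karlin (1968)], so $(-1)^{i+j}a_{ij}\ge0$. Deleting a first or last index $k$ replaces $a_{ij}$ by $a_{ij}-a_{ik}a_{kj}/a_{kk}$. Both the new entry and the subtracted term have sign $(-1)^{i+j}$ or vanish, so the modulus does not increase.

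Let $w$ be a finite measure with at least $m$ support points. Write $\mathcal Sg$ for the minimizer over $H$ of $\int(u-g)^2dw+\lambda J(u)$.

The next lemma combines two known ideas. The bound on the derivative of order $m-1$ of an interpolating spline is due to Volkov (2005). The representation of a smoother as an average of interpolants underlies the determinantal identities of Fanuel, Schreurs and Suykens (2022). We give a direct proof of the form needed here.

**Lemma 2.3.** *For $g\in C^m[0,1]$ and $k\in\{m-1,m\}$, we have $\|(\mathcal Sg)^{(k)}\|_\infty\le C\|g^{(k)}\|_\infty$, uniformly in $w$ and $\lambda$.*

*Proof.* First let $s$ minimize $J$ among functions that interpolate $g$ at $m$ or more given points. Then $s^{(m)}=Pg^{(m)}$, where $P$ is the orthogonal projection onto the span of the B-splines of order $m$ with these points as simple knots. By (2.4), $Pu=\sum c_iN_i$ with

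$$
|c_i|\le C\sum_j\vartheta^{|i-j|}d_j^{-1}\Big|\int uN_j\Big|. \tag{2.5}
$$

This gives the bound for $s^{(m)}$.

Next let $u$ be the indicator of an interval, and let $u_1$ be the sum of the B-splines supported in it. As a sum of consecutive B-splines, $u_1$ has total variation at most 2. Also $|u-u_1|\le1$, and $u-u_1$ vanishes almost everywhere on the support of $N_j$ for all but $4m$ indices $j$. Applying (2.5) to $u-u_1$ gives $\|(Pu)'\|_1\le C$. Since $Pu$ vanishes at 0 and 1,

$$
\Big|\int us^{(m)}\Big|=\Big|\int(Pu)g^{(m)}\Big|=\Big|\int(Pu)'g^{(m-1)}\Big|\le C\|g^{(m-1)}\|_\infty .
$$

This bounds the oscillation of $s^{(m-1)}$. By Rolle's theorem $s^{(m-1)}=g^{(m-1)}$ at some point, so the bound for $s^{(m-1)}$ follows.

Now let $w$ have finite support. Allow infinite masses, which impose interpolation. If exactly $m$ masses are positive, $\mathcal Sg$ is an interpolating polynomial. Otherwise take a point $t$ of finite positive mass, if there is one, and let $u_0,u_\infty$ be the solutions when this mass is changed to $0$ and to $\infty$.

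The minimizer subject to $u(t)=z$ is affine in $z$ and does not depend on the mass at $t$. The best $z$ lies between $u_0(t)$ and $g(t)$. Hence $\mathcal Sg$ is a convex combination of $u_0$ and $u_\infty$. By induction it is a convex combination of interpolants $s$, and it inherits their bounds.

Finally, discretize a general $w$ on finer and finer grids. The forms $\int u\phi\,dw$ converge in operator norm on $H$, and the limiting problem is coercive. So the minimizers converge in $H$, and the bounds pass to the limit. □

## 3. General bounds

### 3.1. The Green's function

Put $\kappa=(m-1)/(2m-1)$.

**Theorem 3.1** (Green's function bound). *Let $\lambda,\eta,\tau>0$ and $L=\min\{1,(\lambda/\eta)^{1/(2m)}\}$. Suppose that $w$ has level $\eta$ on an interval $I\subset[0,1]$ of length $L$ containing $x$. Define $K\in H$ by*

$$
\lambda J(K,\phi)+\int K\phi\,dw=\phi(x),\qquad\phi\in H. \tag{3.1}
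$$

*Put $\ell=L(\eta/\tau)^{1/(2m-1)}$. If $\nu$ is a measure with $\tau\nu\le w$ and $\nu(I')\le|I'|+\ell/(8m)$ for every interval $I'$, then*

$$
\tau\int|K|\,d\nu\le C(\tau/\eta)^\kappa .
$$

*Proof.* Dividing $w$, $\lambda$ and $\eta$ by $\tau$, we may assume $\tau=1$. We (a) bound the energy of $K$, (b) represent its penalty term by a measure, and (c) sum local estimates.

(a) Taking $\phi=K$ gives $K(x)=\lambda J(K)+\int K^2dw$. Since $\lambda\ge\eta L^{2m}$, (2.3) gives $K(x)^2\le CK(x)/(\eta L)$. Therefore

$$
\int K^2\,dw\le C/(\eta L). \tag{3.2}
$$

(b) We claim that for $g\in C^m$ and $k\in\{m-1,m\}$,

$$
|g(x)-\mathcal Sg(x)|\le CL^k\|g^{(k)}\|_\infty. \tag{3.3}
$$

Suppose $\|g^{(k)}\|_\infty\le1$ and put $v=g-\mathcal Sg$. By Lemma 2.3, $\|v^{(k)}\|_\infty\le C$. Also $\int v\phi\,dw=\lambda J(\mathcal Sg,\phi)$ for $\phi\in H$.

If $L=1$, we use that $v$ is $w$-orthogonal to the polynomials of degree less than $m$. It therefore has at least $m$ zeros, and Rolle's theorem gives (3.3).

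If $L<1$, then $\lambda=\eta L^{2m}$. Choose $p$ of degree less than $k$ with $\|v-p\|_I\le CL^k$, and take $\psi$ from Lemma 2.2. By Lemma 2.3, after one integration by parts when $k=m-1$,

$$
(c\|p\|_I-CL^k)\int\psi\,dw\le\lambda|J(\mathcal Sg,\psi)|\le C\lambda\|\psi^{(2m-k)}\|_1\le C\eta L^{k+1}.
$$

Since $\int\psi\,dw\ge\eta L$, we get $\|p\|_I\le CL^k$. This proves (3.3).

By symmetry $\mathcal Sg(x)=\int Kg\,dw$, so $g(x)-\mathcal Sg(x)=\lambda J(K,g)$. Thus (3.3) with $k=m$ gives

$$
\|K^{(m)}\|_1\le CL^m/\lambda. \tag{3.4}
$$

With $k=m-1$ it gives a signed measure $\rho$, of total variation at most $CL^{m-1}$, such that $\lambda J(K,g)=\int g^{(m-1)}d\rho$. As $C^m$ is dense in $H$,

$$
\int K\phi\,dw=\phi(x)-\int\phi^{(m-1)}\,d\rho,\qquad\phi\in H. \tag{3.5}
$$

(c) Let $Z=\int|K|\,d\nu$. Our choice of $\ell$ makes

$$
\{\ell/(\eta L)\}^{1/2}=(L/\ell)^{m-1}=\eta^{-\kappa}.
$$

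If $\nu[0,1]<\ell$, the result follows from (3.2) and the Cauchy–Schwarz inequality. Otherwise partition $[0,1]$ into consecutive intervals $I_j$ with $\ell\le\nu(I_j)\le3\ell$. This is possible because atoms have mass at most $\ell/(8m)$.

Let $I_j^*$ be the union of $I_j$ and its neighbors. Choose a smooth $\psi_j\ge0$, equal to one on $I_j$ and supported in $I_j^*$, with $|\psi_j^{(k)}|\le C|I_i|^{-k}$ on each $I_i$ for $k<m$. Apply Lemma 2.1 on each $I_i$. In Leibniz's formula the powers of $|I_i|$ cancel, so

$$
\|(K\psi_j)^{(m-1)}\|_\infty\le Ch_j,\qquad h_j=\ell^{-m}\int_{I_j^*}|K|\,d\nu+\int_{I_j^*}|K^{(m)}| .
$$

If $x\notin I_j^*$, then (3.5) with $\phi=K\psi_j$ gives

$$
\Big(\int_{I_j}|K|\,d\nu\Big)^2\le3\ell\int K^2\psi_j\,dw\le C\ell\,|\rho|(I_j^*)\,h_j .
$$

For the remaining indices, of which there are at most three, use (3.2). Take square roots and sum. By the Cauchy–Schwarz inequality, (3.4) and $\lambda\ge\eta L^{2m}$,

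$$
Z\le C\eta^{-\kappa}+C(\ell L^{m-1})^{1/2}(\ell^{-m}Z+L^m/\lambda)^{1/2}\le C\eta^{-\kappa}+C(\eta^{-\kappa}Z)^{1/2}.
$$

Hence $Z\le C\eta^{-\kappa}$. □

### 3.2. Roots of the score equation

**Theorem 3.2** (Pointwise bound). *Let A.2 hold, let $\theta\in H$ solve (2.1), and let $0<\delta\le1$. Suppose that the measure $\pi(y)\,d\alpha$ has level $\delta$ on every interval in $[0,1]$ that contains $x$ and has length at least $\min\{1,(\lambda/\delta)^{1/(2m)}\}$. If $\beta>0$, suppose also that*

$$
8m\beta\le\lambda\le\min\{\delta,(2+2\|\theta\|_\infty)^{-1}\}. \tag{3.6}
$$

*Then $|\theta(x)|\le C\delta^{-\gamma}$.*

*Proof.* Define $\omega=2B^2$ where $|\theta|<1$, and elsewhere

$$
\omega=\frac{\operatorname{sgn}(\theta)\{\sigma(\theta)-y\}+2B^2e^{-|\theta|}}{|\theta|}.
$$

Put $dw=\omega\,d\alpha$ and $g=\omega\theta-\sigma(\theta)+y$. By (2.2),

$$
\omega\ge\frac{\pi(y)+e^{-|\theta|}}{1+|\theta|},\qquad|g|\le Ce^{-|\theta|}. \tag{3.7}
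$$

The score equation becomes

$$
\lambda J(\theta,\phi)+\int\theta\phi\,dw=\int g\phi\,d\alpha. \tag{3.8}
$$

As is usual in blow-up arguments, we move to a point where $|\theta|$ is nearly maximal on the relevant scale. Let $x_1$ maximize $|\theta(t)|-\delta|t-x|^{2m}/(2\lambda)$. Put $A=1+|\theta(x_1)|$ and $\eta=\delta/(2A)$, and define $L$ as in Theorem 3.1.

Maximality gives $|\theta(x)|\le A$ and $|x_1-x|\le L$. It also gives $1+|\theta(t)|\le2A$ whenever $|t-x|\le L$. Take an interval of length $L$ containing $x$ and $x_1$. Since $\eta\le\delta$, the hypothesis applies to this interval, and (3.7) shows that $w$ has level $\eta$ on it. Let $K$ be the Green's function (3.1) at $x_1$.

For $k\ge0$, let $\nu_k$ be the restriction of $\alpha/B$ to $\{k\le|\theta|<k+1\}$, and put $\tau_k=e^{-k-1}/(k+2)$. Then $\tau_k\nu_k\le w$ and $\nu_k(I')\le|I'|+\beta$. If $\beta>0$, then (3.6) gives $\eta\ge\lambda^2$, so that

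$$
L(\eta/\tau_k)^{1/(2m-1)}\ge\lambda^{1/4}\lambda^{2/3}\ge8m\beta .
$$

Thus Theorem 3.1 applies to every $\nu_k$. Taking $\phi=K$ in (3.8),

$$
A-1=\Big|\int gK\,d\alpha\Big|\le C\sum_ke^{-k}\int|K|\,d\nu_k\le C\eta^{-\kappa}\sum_ke^{-k}\tau_k^{\kappa-1}\le C(A/\delta)^\kappa .
$$

The result follows because $\kappa/(1-\kappa)=\gamma$. □

## 4. Applications to the examples

Assume A.1 and put $y_0=\sigma(\theta_0)$. Constants may now depend on $\theta_0$ and $\alpha$, except in the proof of Theorem 1.1(i).

Integrating (2.2) gives $b(u)-y_0u\ge\pi(y_0)|u|-B^2$. In the exponential case we also have $b(u)-y_0u\ge b(u)/2-C$, and in the logistic case $b(u)\le1+|u|$. So $l$ is bounded below, and Lemma 2.1 with $d\nu=B^{-2}\pi(y_0)\,d\alpha$ gives

$$
\|\theta\|_H+\int b(\theta)\,d\alpha\le C\{1+l(\theta)_++J(\theta)^{1/2}\}. \tag{4.1}
$$

Hence $\theta_\lambda$ exists and is unique for every $\lambda>0$. It solves (2.1) with $y=y_0$.

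### 4.1. The maximal inequality

*Proof of Theorem 1.1(i).* Let $G_D=\{|\theta_0|\le D\}$, and let $\Omega_D$ be the union of all intervals $I\subset[0,1]$ with $|I\setminus G_D|>|I|/2$. The weak type inequality for the uncentered maximal function on the line gives

$$
|\Omega_D|\le4\,|\{|\theta_0|>D\}|. \tag{4.2}
$$

Let $x\notin\Omega_D$ and $I\ni x$. Then $G_D$ occupies at least half of $I$, and so at least a quarter of each of $3m$ or more of its $9m$ parts. On $G_D$ we have $\pi(y_0)\ge e^{-D}/2$. Therefore

$$
\pi(y_0)\,d\alpha\ \text{ has level }\ e^{-D}/(72mB)\ \text{ on }I. \tag{4.3}
$$

Theorem 3.2 with $\beta=0$ gives $|\theta_\lambda(x)|\le Ce^{\gamma D}$ for every $\lambda$. □

Let $D(x)$ be the least integer $D\ge0$ with $x\notin\Omega_D$, and put $F(x)=e^{\gamma D(x)}$. We have shown that $|\theta_\lambda|\le CF$. By (4.2), condition (1.3) implies $F\in L_q$.

### 4.2. Convergence in measure

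Suppose $\theta_0\in L_1$ and put $R(\theta)=l(\theta)-l(\theta_0)\ge0$.

**Lemma 4.1.** *Let $l_j$ be functionals of the form (1.2), built from finite measures, such that*

$$
|l_j(\theta)-l(\theta)|\le\Delta_j\{1+R(\theta)+J(\theta)^{1/2}\},\qquad\theta\in H. \tag{4.4}
$$

*If $\lambda_j\to0$ and $\Delta_j^2/\lambda_j\to0$, then $l_j+\lambda_jJ/2$ has a unique minimizer $u_j$ for large $j$. Moreover $u_j\to\theta_0$ in measure and $\|u_j\|_H=o(\lambda_j^{-1/2})$.*

*Proof.* Since $\Delta_jJ^{1/2}\le\lambda_jJ/4+\Delta_j^2/\lambda_j$, we have, uniformly on $H$,

$$
l_j+\lambda_jJ/2-l(\theta_0)\ge R/2+\lambda_jJ/4-o(1).
$$

By (4.1) this convex functional is coercive, so it has a minimizer. Two minimizers would differ by a polynomial along which the functional is affine, and coercivity excludes this.

At a fixed $\zeta\in H$ the left side tends to $R(\zeta)$. Truncating and mollifying $\theta_0$ shows that $\inf_HR=0$. Hence $R(u_j)+\lambda_jJ(u_j)\to0$, and (4.1) gives the norm bound.

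The integrand of $R(u)$ is $b(u)-b(\theta_0)-\sigma(\theta_0)(u-\theta_0)$. It is bounded away from zero where $|\theta_0|\le D$ and $|u-\theta_0|\ge\varepsilon$. This gives convergence in measure. □

### 4.3. Convergence in $L_q$

*Proof of Theorem 1.2(i).* The assertion about $\theta_\lambda$ follows from Lemma 4.1 with $l_j=l$ and dominated convergence. For the estimator we first average the responses over short bins.

*Binning.* Divide $[0,1]$ into equal bins of width $\beta=\beta_n$, where $n\beta/\log n\to\infty$ and $\beta/\lambda_n^-\to0$. By Chernoff's inequality and the Borel–Cantelli lemma, almost surely for large $n$ every bin $Q$ satisfies

$$
\beta/(2B)\le\alpha_n(Q)\le2B\beta,\qquad\mu_n(Q)\le2B^2\beta .
$$

In Example 2 the first pair of inequalities follows from the uniform convergence of $S_n$. Put $y_n=\mu_n(Q)/\alpha_n(Q)$ on $Q$, and $d\tilde\mu_n=y_n\,d\alpha_n$. Then $(\alpha_n,y_n)$ satisfies A.2 with $4B^3$ in place of $B$, and

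$$
\Big|\int\phi\,d(\mu_n-\tilde\mu_n)\Big|\le\beta\|\phi'\|_\infty\le C\beta\|\phi\|_H. \tag{4.5}
$$

Also, almost surely for large $n$, every interval $I$ satisfies

$$
\int_I\pi(y_n)\,d\alpha_n\ge c\int_I\pi(y_0)\,d\alpha-C\beta. \tag{4.6}
$$

To see this, mark some of the observations. In Examples 1 and 2, mark those counted by $\mu_n$. In Example 3, mark in each bin those whose response is the less probable one for that bin, breaking ties arbitrarily. By Chernoff's inequality, the other response eventually has empirical mass at least $\beta/(4B)\ge c\,\alpha_n(Q)$ in every bin.

In all cases, then, $\int_Q\pi(y_n)\,d\alpha_n$ is at least $c$ times the marked empirical mass in $Q$. That mass has expectation at least $\int_Q\pi(y_0)\,d\alpha$. For each of the at most $n^2$ unions of consecutive bins, the marked mass is at least half its expectation minus $\beta$, except with probability at most $e^{-n\beta/4}$. Discarding the two incomplete bins at the ends of $I$ gives (4.6).

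By the Dvoretzky–Kiefer–Wolfowitz inequality, the distribution functions of $\mu_n-\mu$ and $\alpha_n-\alpha$ are almost surely $O((\log n/n)^{1/2})$ uniformly. So is $S_n-S$ in Example 2. Integration by parts, (4.1) and (4.5) now give (4.4), both for $l_n$ and for its version with $\tilde\mu_n$, with $\Delta_n=C\{(\log n/n)^{1/2}+\beta\}$.

Fix a sample path with all these properties, and any sequence $\lambda=\lambda_n\in[\lambda_n^-,\lambda_n^+]$. It suffices to prove convergence along this sequence. By Lemma 4.1, the estimator $\hat\theta=\theta_{n\lambda}$ and its binned version $\tilde\theta$ exist for large $n$. Both converge to $\theta_0$ in measure and have $H$-norm $o(\lambda^{-1/2})$.

*The binned estimator.* Let $x\notin\Omega_D$ and $\delta=c_1e^{-D}$, with $c_1$ a small constant. If $\delta\ge\lambda$, every interval $I$ in Theorem 3.2 has $\delta|I|\ge\lambda$. Since $\beta=o(\lambda)$, (4.3) and (4.6) give the required level, and (3.6) holds for large $n$. So $|\tilde\theta(x)|\le C\delta^{-\gamma}$.

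If $\delta<\lambda$, then $|\tilde\theta(x)|\le\lambda^{-1/2}\le\delta^{-\gamma}$ directly. Thus $|\tilde\theta|\le CF$ for all large $n$, and $\|\tilde\theta-\theta_0\|_q\to0$ by dominated convergence.

*Removing the bins.* Put $v=\hat\theta-\tilde\theta$. Subtracting the score equations and using (4.5),

$$
\lambda J(v)+\int\{\sigma(\hat\theta)-\sigma(\tilde\theta)\}v\,d\alpha_n\le C\beta\|v\|_H .
$$

Both functions converge in measure and vary by $o(1)$ within each bin. They are therefore bounded by a fixed constant on a union $E$ of bins with $|E|\ge1/2$. The integrand is nonnegative, and it is at least $cv^2$ on $E$.

Lemma 2.1, applied to the restriction of $\alpha_n/(4B)$ to $E$, shows that the left side is at least $c\lambda\|v\|_H^2$. Hence $\|v\|_\infty\le C\beta/\lambda\to0$. □

## 5. Some counterexamples

### 5.1. An exact solution

Let $U(t)=t^{m-1}(1-t)^{m+1}$, so that $(-1)^mU^{(2m)}=-(2m)!$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. For $A\ge4^{m-1}$ put $\varepsilon=A^{-1/(m-1)}$ and

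$$
V(t)=A\big[\{1-\chi(t/\varepsilon)\}t^{m-1}+\chi(t/\varepsilon)\chi((1-t)/\varepsilon)U(t)\big],\qquad t\ge0 .
$$

Then $V$ is smooth and nonnegative, vanishes for $t\ge1$, and equals $AU$ on $[\varepsilon,1-\varepsilon]$. On $[0,\varepsilon]$ and $[1-\varepsilon,1]$ we have $V\le1$ and $|V^{(2m)}|\le CA\varepsilon^{-m}$. The last bound holds because $U-t^{m-1}$ vanishes to order $m$ at 0, and $U$ vanishes to order $m+1$ at 1.

Let $0<L\le1/2$, and let $\zeta$ be smooth, constant on $[0,L]$ and constant near 1. For a small $\delta_0>0$ and a constant $a\ge0$, set

$$
\delta=\delta_0A^{-1/\gamma},\qquad\lambda=\delta L^{2m}/A, \tag{5.1}
$$

$$
\theta(t)=\zeta(t)+a-V(t/L),\qquad y=\sigma(\theta)+(-1)^m\lambda\theta^{(2m)}. \tag{5.2}
$$

Since $\theta^{(m)}$ vanishes near both endpoints, integration by parts shows that $\theta$ solves (2.1) with $\alpha$ equal to Lebesgue measure.

On $[\varepsilon L,(1-\varepsilon)L]$ we have $y=\sigma(\theta)+(2m)!\,\delta$. On the rest of $[0,L]$ we have $\theta\ge\zeta(0)-1$ and $|y-\sigma(\theta)|\le C\delta_0$. So if $\delta_0$ is small enough, depending on $m$ and $\zeta(0)$,

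$$
\delta\le y\le\sigma(\zeta(0)+a)+C\delta_0\quad\text{on }[0,L]. \tag{5.3}
$$

In Example 1 we start with $\int e^\zeta=1$ and choose $a$ so that $\int e^\theta=1$. Then $\int y=1$ as well.

*Proof of Theorem 1.1(ii).* Take $\zeta=0$ and $\delta=e^{-D}$, so that $A=\delta_0^\gamma e^{\gamma D}$. Every sufficiently small $\lambda$ has the form (5.1). In Example 1 we have $a\le\log2$ and $\delta\le y\le3$. In Example 3 take $a=0$, so that $\delta\le y\le3/4$. In both cases $\theta_0=\sigma^{-1}(y)$ has $\|\theta_0\|_\infty\le D$ for large $D$, while $\theta_\lambda(L/2)=a-4^{-m}A$. □

*Proof of Theorem 1.2(ii).* Adding $D^q$ to $\Phi$, we may assume $\Phi(D)\ge D^q$. Let $\mathcal Z$ consist of the smooth $\zeta$ that are constant near each endpoint and satisfy

$$
\int e^\zeta=1,\qquad\max e^\zeta<2,\qquad\int\Phi(|\zeta|)<\Phi(0)+1 .
$$

Fix $\zeta\in\mathcal Z$, an integer $k\ge1$ and a sufficiently small $\delta_0$. For large $n$, determine $A,L,\delta$ from (5.1) with $\lambda=\lambda_n$, together with $AL^{1/q}=k$. Then $A\to\infty$, $L\to0$ and $a\to0$.

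The function $y$ in (5.2) tends to $e^\zeta$ uniformly on $[L,1]$. By (5.3) it is eventually a density with $\delta\le y<2$, and it tends to $e^\zeta$ in $L_1$. Moreover $L\,\Phi(\log(1/\delta))=o(LA^q)=o(1)$, so $\int\Phi(|\log y|)\to\int\Phi(|\zeta|)$.

Draw $n$ observations from $y$ and put $v=\theta_{n\lambda}-\theta$. The Kolmogorov distance $\Delta$ between $\mu_n$ and $\mu$ is $O_p(n^{-1/2})=o_p(\lambda^{1/2})$. The score equations give

$$
\mathcal E:=\lambda J(v)+\int e^\theta(e^v-1)v=\int v\,d(\mu_n-\mu)\le\Delta\|v'\|_1 .
$$

Partition $[0,1]$ into intervals of length between $2L$ and $4L$. Apply Lemma 2.1 on each, with $\nu$ equal to Lebesgue measure on $[L,1]$, and sum. This gives

$$
\|v'\|_1\le C\Big\{L^{-1}\int_L^1|v|+L^{m-1}J(v)^{1/2}\Big\}.
$$

On $[L,1]$ we have $e^\theta\ge c$. Also $(e^v-1)v\ge c\min(v^2,|v|)$, so $\int_L^1|v|\le C(\mathcal E^{1/2}+\mathcal E)$. Since $\lambda\le L^{2m}$, we obtain $\mathcal E\le o_p(1)L^{m-1}(\mathcal E^{1/2}+\mathcal E)$. Thus $\mathcal E=o_p(L^2)$, and

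$$
L^{2m-1}J(v)\le\frac{A\mathcal E}{\delta L}=o_p(AL/\delta)=o_p(A^2),
$$

because $AL\le k$ and $1/\gamma\le2$.

It follows that, uniformly for $t\in[1/4,3/4]$, $\theta_{n\lambda}(Lt)$ equals $-AU(t)+o_p(A)$ plus a polynomial of degree less than $m$. As $U$ has degree $2m$, there is $c_0=c_0(m)>0$ such that $\|\theta_{n\lambda}\|_q\ge c_0AL^{1/q}=c_0k$ with probability tending to one.

We finish with a gliding hump argument. For a fixed large $n$, $\log y$ can be approximated uniformly by members of $\mathcal Z$. Starting from $\zeta_0=0$ and $n_0=1$, we can therefore choose $\zeta_k\in\mathcal Z$ and $n_k>n_{k-1}$ such that

$$
\|e^{\zeta_k}-e^{\zeta_{k-1}}\|_1\le2^{-k}/n_{k-1},\qquad P_{\zeta_k}\{\|\theta_{n_k\lambda_{n_k}}\|_q\ge c_0k\}\ge1-1/k .
$$

The densities $e^{\zeta_k}$ converge in $L_1$ and almost everywhere to a density $f_0\le2$. Fatou's lemma gives $\int\Phi(|\theta_0|)<\infty$, so $\theta_0\in L_q$. Finally $n_k\|f_0-e^{\zeta_k}\|_1\le2^{-k}$, so the displayed event has probability tending to one under $f_0$ as well. □

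### 5.2. A smooth density for which every $\lambda$ fails

The mechanism is that a tight, isolated cluster of mass forces $|\theta|$ to be large nearby.

**Lemma 5.1.** *Let $\mu$ be a finite measure, and let $\theta\in H$ satisfy $\lambda J(\theta,\phi)+\int e^\theta\phi=\int\phi\,d\mu$ for $\phi\in H$. Suppose that $I=[x-L,x+L]\subset[0,1]$ and*

$$
\int_I\{(t-x)/L\}^2\,d\mu\le\lambda L^{1-2m}.
$$

*Put $M=\mu(I)L^{2m-1}/\lambda$. Then, with $c=c(m)>0$,*

$$
\|\theta\|_1\ge L\{cM^{1/3}-1-2|\log(\lambda L^{-2m})|\}.
$$

*Proof.* Put $u(s)=\theta(x+Ls)-\log(\lambda L^{-2m})$ and $T=1+\int_{-1}^1|u|$. It suffices to show that $M\le CT^3$. After rescaling,

$$
\int\phi\,d\nu-\int e^u\phi=(-1)^m\int u\phi^{(2m)},\qquad\phi\in C_c^\infty(-1,1),
$$

where $\nu$ has mass $M$ and $\int s^2d\nu\le1$.

Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. Put $d\rho=\psi\,(d\nu-e^u\,ds)$. The test functions $\psi$, $s\psi$ and $s^2\psi$ give

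$$
\Big|\int d\rho\Big|+\Big|\int s\,d\rho\Big|+\int s^2\psi e^u\le CT,\qquad M\le\int\psi e^u+CT .
$$

In particular $\int s^2\,d|\rho|\le CT$. By Taylor's formula, every $\phi\in C_c^\infty(-1/2,1/2)$ satisfies

$$
\Big|\int u\phi^{(2m)}\Big|=\Big|\int\phi\,d\rho\Big|\le CT\|\phi''\|_\infty .
$$

Thus, on $[-1/2,1/2]$, $u$ is a polynomial of degree less than $2m$ plus a $(2m-2)$-fold primitive of a measure of total variation at most $CT$. Since $m\ge2$, the primitive has supremum and Lipschitz constant at most $CT$. The polynomial then has $L_1$ norm at most $CT$. Hence $|u'|\le CT$ on this interval.

With $r=1/(8T)$, it follows that $\int_{-r}^re^u\le C\int_r^{3r}e^u$. Therefore $\int\psi e^u\le Cr^{-2}\int s^2\psi e^u\le CT^3$. □

*Proof of Theorem 1.3.* Let $L_j$ be proportional to $\exp(-j^{1/4})$, with $\sum_{j\ge1}2L_j=1$, and let $p_j=\exp(-j^{1/2})$. Lay the intervals $I_j=[x_j-L_j,x_j+L_j]$ end to end, going leftward from 1. Let $\varphi$ be a smooth unimodal density supported in $[-1,1]$, and define

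$$
f_0(t)\propto\exp\{(\log t)^3\}+\sum_jp_jL_j^{-10}\varphi\big((t-x_j)/L_j^{10}\big).
$$

Since $p_j$ tends to zero faster than every power of $L_j$, we have $f_0\in C^\infty[0,1]$. On $I_j$ we have $-\log t\sim j^{1/4}$, so the first term is at most $p_j^2$ for large $j$.

The function $\theta_01_{I_j}$ has total variation $O(j)$, so its Fourier transform is at most $Cj\min(L_j,1/|\xi|)$. For $0\le s<1/2$, its $W_2^s$ norm is therefore at most $C_sjL_j^{1/2-s}$. Summing over $j$ shows that $\theta_0\in W_2^s$.

We have $\mu(I_j)\ge cp_j$ and $\int_{I_j}\{(t-x_j)/L_j\}^2d\mu\le Cp_jL_j^{18}$. Let $j_n$ be the largest $j$ with $np_jL_j\ge1$. For a large fixed $j_0$, with probability tending to one,

$$
\mu_n(I_j)\ge cp_j/2,\qquad\int_{I_j}\{(t-x_j)/L_j\}^2\,d\mu_n\le p_jL_j^{17}\qquad(j_0\le j\le j_n). \tag{5.4}
$$

Indeed, by the inequalities of Chebyshev and Markov, the probability of failure at $j$ is at most $CL_j$, which is summable. For each fixed $j\ge j_0$ it tends to zero by the law of large numbers.

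Put $\Lambda_j=p_jL_j^{2m+9}$, so that $\Lambda_{j+1}/\Lambda_j\to1$. Suppose first that $\Lambda_{j+1}\le\lambda\le\Lambda_j$ with $j_0\le j\le j_n$. By (5.4), Lemma 5.1 applies on $I_j$ with $M\ge cL_j^{-10}$. Its logarithmic term is $O(j^{1/2})$. For $j_0$ large this gives

$$
\|\theta_{n\lambda}\|_1\ge L_j^{-2}. \tag{5.5}
$$

The same argument applies to $\mu$ without the restriction $j\le j_n$. Hence $\|\theta_\lambda\|_1\to\infty$ as $\lambda\to0$.

Suppose next that $\lambda\le\Lambda_{j_n}$. The number of indices $i$ with $1\le np_i\le2$ tends to infinity. Any fixed number of the corresponding counts $n\mu_n(I_i)$ are asymptotically independent Poisson variables, with means bounded away from zero and infinity. So, with probability tending to one, some such $I_i$ contains exactly one observation, and this observation is within $L_i^{10}$ of $x_i$.

Apply Lemma 5.1 centered at that observation, with $L=L_i/2$. The second moment in the lemma is zero. Both $i^{1/2}$ and $j_n^{1/2}$ are asymptotic to $\log n$, so $L_{j_n}=L^{1+o(1)}$. Since $n\lambda\le CL_{j_n}^{2m+8}$,

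$$
M=L^{2m-1}/(n\lambda)\ge L^{-8}
$$

for large $n$. Also $|\log(\lambda L^{-2m})|=\log(nML)=O(\log^2M)$. Hence $\|\theta_{n\lambda}\|_1\ge cL^{-5/3}\to\infty$, uniformly in $\lambda\le\Lambda_{j_n}$. Together with (5.5), this proves the assertion for $\lambda\le\lambda_0$.

Finally, let $\lambda\ge\lambda_0$ and suppose $\|\theta_{n\lambda}-\theta_0\|_1\le1$. Comparison with $\theta=0$ in (1.1) gives

$$
\lambda_0J(\theta_{n\lambda})/2\le1+\|\theta_{n\lambda}\|_\infty\le C\{1+J(\theta_{n\lambda})^{1/2}\}.
$$

So $\theta_{n\lambda}$ lies in a fixed ball of $L_\infty$. Since $\theta_0$ is essentially unbounded, its $L_1$ distance from that ball is positive. □
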